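# Bernstein–von Mises theorems for fiducial inference with interval-censored data: an exact shift and its removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Hannig and Kosorok proposed a single fiducial distribution for all kinds of interval-censored data. They conjectured that it satisfies a Bernstein–von Mises theorem whenever the nonparametric maximum likelihood estimator (NPMLE) converges at rate $\sqrt n$. We disprove the conjecture, compute the error, and remove it.

Let the event time distribution be continuous and strictly increasing. Let the inspection times be independent of the event time and follow any fixed law with a finite mean number of inspections. For linear functionals with a Lipschitz least favourable direction, each fiducial bound is asymptotically normal with the efficient variance, but is displaced from the NPMLE by an explicit multiple of $n^{-1/2}$. The displacement vanishes for all these functionals if and only if the event time distribution and the inspection intensity are mutually singular. In simple fixed designs, it makes the limiting coverage of pointwise fiducial intervals arbitrarily small. Under a logarithmic moment condition, a tuning-free reweighting removes the displacement of the lower bound.

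We also prove the conjectured theorem, for the whole distribution function, in fixed designs where the probability of an exact observation is bounded below, the mean number of gaps in monitoring is finite, and their right endpoints have no singular continuous component.

**keywords:** Bernstein–von Mises theorem, Coverage, Fiducial inference, Hellinger affinity, Mixed case censoring, Smooth functionals

## 1 Introduction

Under interval censoring, an event time is known only to lie between two inspections. The NPMLE of Turnbull (1976) then typically converges more slowly than $\sqrt n$ at a point (Groeneboom and Wellner, 1992). Many quantities can still be estimated at rate $\sqrt n$. These include smooth functionals (Huang and Wellner, 1995; Geskus and Groeneboom, 1999), and the whole distribution function when enough event times are seen exactly (Gu and Zhang, 1993; Huang, 1999). The limiting variances solve integral equations that involve the inspection process, so an automatic way to quantify uncertainty is valuable.

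Cui, Hannig and Kosorok (2021), hereafter CHK, proposed such a method. It attaches a uniform variable to each subject and conditions these variables to respect the order of the observed intervals. It needs no prior, no tuning parameter and no knowledge of the inspection process. CHK proved a Bernstein–von Mises theorem when all observed intervals have length $o_P(n^{-2})$. In their Section 3.2, they conjectured that such a theorem accompanies every case of $\sqrt n$-convergence of the NPMLE.

Fiducial Bernstein–von Mises theorems are known for right-censored data (Cui and Hannig, 2019), for the Cox model (Cui, Hannig and Edlefsen, 2024), and for parametric models (Borgert and Hannig, 2024). For interval-censored data, Loots (2026) and Nicolay (2026) found the logarithm of the fiducial normalizing constant up to $o(n)$. The conjecture turns out to depend on the next term, of order $\sqrt n$.

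This paper establishes four results.

(i) For every fixed inspection law with a finite mean number of inspections, we find this term. It is twice the Hellinger affinity between the event time distribution and the inspection intensity, times $\sqrt n$. We then obtain the fiducial limit of smooth functionals, including an explicit shift (Theorems 3.1 and 3.2). The inspection times need not have a density or be separated.

(ii) Dividing the fiducial density by $k!$, where $k$ is the number of jumps of the lower fiducial bound, removes the shift of that bound. This needs one additional logarithmic moment (Theorem 3.3).

(iii) The conjecture holds for the whole distribution function when exact observation has probability bounded below, under the conditions listed in the abstract (Theorem 3.4).

(iv) The conjecture is false. It fails on $[0,\tau]$ in a fixed design with one later visit (Theorem 4.1). If the design may depend on $n$, as it does in CHK's own theorem, it fails even when the NPMLE has a $\sqrt n$ Gaussian limit on the entire follow-up period (Theorem 4.2).

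A prior can also shift the posterior of a smooth functional (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015), and we borrow the change-of-variables method of those papers. The perturbation $F+s\,g\circ F$ is familiar from work on the NPMLE, such as Huang and Wellner (1995). Our decomposition by records is a continuous form of the decompositions of Vandal (1998) and Loots (2026). The constant 2 is the one that appears in the expected number of increasing subsequences of a random permutation (Lifschitz and Pittel, 1981). We do not study quantities that are estimable only at slower rates.

## 2 Methodology

### 2.1 Setup and notation

The event time $T$ has a continuous distribution function $F_0$, which increases strictly from 0 to 1 on an open interval containing all inspection times. The procedures below are invariant under increasing changes of time. We therefore take $F_0(t)=t$ on $[0,1]$, so that a right endpoint equal to 1 means right censoring.

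A *schedule* is a random closed set $S\subset[0,1]$ containing 0 and 1. Its *cells* are the intervals $(l,r]$ such that $(l,r)$ is a component of $[0,1]\setminus S$. We observe the cell $I=(L,R]$ containing $T$. If there is none, we observe $I=\{T\}$ and put $R=T$.

Let $G$ be the mean measure of the cells, and let $|I|$ be the length of $I$. The law $P$ of an observation equals $|I|\,G(dI)$ on cells. The probability of an exact observation given $T=t$ is
$$\gamma(t)=1-G\{I:t\in I\}.$$
Let $\rho$ be the image of $G$ under the right endpoint, restricted to $(0,1)$.

**Assumption 1.** The pairs $(T_i,S_i)$ are independent copies of $(T,S)$. The schedule is independent of $T$, its law does not depend on $n$, and $G$ is finite.

**Assumption 2.** The schedule is almost surely a finite set.

Together these describe mixed case censoring with a finite mean number of inspections. In that case $\rho$ is the mean measure of the inspection times.

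Let $\mathcal F$ be the nondecreasing functions on $[0,1]$ with $F(0)=0$ and $F(1)=1$. For any function $h$, write $h(I)=h(r)-h(l)$ when $I=(l,r]$; for a singleton, $h(I)$ is the jump of $h$. An NPMLE $\widehat F$ is any distribution function maximizing $\prod_iF(I_i)$.

We write $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\|\cdot\|$ for the supremum norm. Positive constants $c,C$ may change from line to line.

### 2.2 The fiducial distribution and its records

CHK draw $U^\star$ uniformly from
$$\mathcal O=\{u\in(0,1)^n:\ u_i<u_j\text{ whenever }I_i\text{ lies entirely to the left of }I_j\}.$$
For $0<t<1$, the lower and upper fiducial bounds are
$$F^L(t)=\max\{U_i^\star:I_i\subset(0,t]\},\qquad F^U(t)=\min\{U_i^\star:I_i\subset(t,1]\},$$
with $\max\emptyset=0$ and $\min\emptyset=1$. We extend both to members of $\mathcal F$. CHK use the right-continuous version of $F^U$, which differs only at its jumps.

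Call $i$ a *record* if $R_i<1$ and $U_i^\star=F^L(R_i)$, and let $B$ be the set of records. Thus $|B|$ is the number of jumps of $F^L$ in $(0,1)$. Given $(B,F^L)$, each non-record is uniform between $F^L(L_i)$ and $F^L(R_i)$, whereas each record sits at the top of its range (Lemma A.1). This asymmetry causes the shift.

We write $E^\star$ for fiducial expectation. For quantities involving $U^\star$, the symbols $o_P$ and $O_P$ refer to the joint law of the data and $U^\star$. The arrow $\rightsquigarrow^\star$ denotes weak convergence of the fiducial law, in probability.

### 2.3 A corrected fiducial distribution

The *corrected fiducial distribution* has density on $\mathcal O$ proportional to $1/|B|!$. Under it, we use $F^L$ as the fiducial draw of the distribution function.

It can be sampled by a small change to CHK's Gibbs sampler. Use each coordinate update as a proposal. If it changes the number of records from $k$ to $k'$, accept it with probability $\min(1,k!/k'!)$. For exact or right-censored data, $|B|$ is constant and nothing changes.

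The weight is motivated by the calculation in Appendix C. There, configurations with $k$ records have expected weight at most $(Cn)^k/k!^2$, which peaks at $k\asymp n^{1/2}$. A third factorial moves the peak to $k\asymp n^{1/3}$.

## 3 Theoretical results

### 3.1 Connection to the likelihood

Let $\rho'$ be the derivative of $t\mapsto\rho(0,t]$. Put $w(t)=\rho'(t)^{-1/2}$ where this derivative exists and is finite and positive. Put $w=0$ elsewhere, including at 0 and 1. Define
$$\kappa(dI)=w(r)\,G(dI),\qquad A=\int d\kappa=\int_0^1\sqrt{\rho'(t)}\,dt .$$
On the original time scale, $A$ is the Hellinger affinity $\int\sqrt{dF_0\,d\rho}$. We measure distance from the truth by
$$\Delta^2(F)=\int\frac{\{F(I)-|I|\}^2}{F(I)+|I|}\,dG .$$

**Theorem 3.1.** *Under Assumptions 1 and 2,*
$$\log\operatorname{vol}(\mathcal O)=\sum_{i=1}^n\log F_0(I_i)+2A\sqrt n+o_P(\sqrt n).$$
*Moreover, $\Delta(F^L)=o_P(n^{-1/4})$, and for every bounded measurable $\psi$,*
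$$n^{-1/2}\sum_{i\in B}\psi(I_i)=\int\psi\,d\kappa+o_P(1).$$

### 3.2 A Bernstein–von Mises theorem with a shift

Let $q$ be a Lipschitz function on $[0,1]$ with $\int q=0$, and put
$$g(t)=\int_0^tq,\qquad \varphi(I)=\frac{g(I)}{|I|}.$$
We call a functional $\theta$ *smooth*, with direction $q$, if
$$\theta(F)-\theta(F_0)=\int\varphi(I)\{F(I)-|I|\}\,dG\qquad(F\in\mathcal F).\tag{1}$$

For $\theta(F)=\int a\,dF$, condition (1) says that $a(t)=E\{\varphi(I)\mid T=t\}$ up to a constant. This is the usual information equation, and $q$ is the least favourable direction. The function $\varphi$ is both a score and an influence function, so $\sigma^2=P\varphi^2$ is the information bound.

For example, take current status data with inspection density $\rho'$. Then $\int Fa_1\,dt$ is smooth if $g(t)=t(1-t)a_1(t)/\rho'(t)$ vanishes at 0 and 1 and has a Lipschitz derivative. Appendix G gives an example in which a point value $F(\tau)$ is smooth.

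Define
$$b_L=\int\{q(r)-\varphi(I)\}\,w(r)\,dG,\qquad b_U=\int\{q(l)-\varphi(I)\}\,w(l)\,dG .$$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let $\theta$ be smooth. Every NPMLE satisfies*
$$\sqrt n\{\theta(\widehat F)-\theta(F_0)\}=\mathbb G_n\varphi+o_P(1),$$
*and*
$$\sqrt n\{\theta(F^L)-\theta(\widehat F)\}\rightsquigarrow^\star N(b_L,\sigma^2),\qquad
\sqrt n\{\theta(F^U)-\theta(\widehat F)\}\rightsquigarrow^\star N(b_U,\sigma^2).$$
*We have $b_L=b_U=0$ for all smooth $\theta$ if and only if $F_0$ and $\rho$ are mutually singular.*

Suppose that $\sigma>0$, and let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. The equal-tailed fiducial interval based on $\theta(F^L)$ has limiting coverage
$$\Phi(z-\beta)-\Phi(-z-\beta),\tag{2}$$
with $\beta=b_L/\sigma$. This is below $1-\alpha$ unless $\beta=0$. The length of the interval is asymptotically correct, so moving its midpoint to $\theta(\widehat F)$ gives limiting coverage $1-\alpha$.

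### 3.3 Bernstein–von Mises theorem for the corrected distribution

The reweighting of Section 2.3 centres all smooth functionals at once.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and suppose that $\int\log^5(1/|I|)\,dG<\infty$. Under the corrected fiducial distribution, every smooth $\theta$ satisfies*
$$\sqrt n\{\theta(F^L)-\theta(\widehat F)\}\rightsquigarrow^\star N(0,\sigma^2).$$
*If $\sigma>0$, the equal-tailed interval therefore has limiting coverage $1-\alpha$ and length $\{2z\sigma+o_P(1)\}/\sqrt n$.*

The moment condition holds in all four simulation scenarios of CHK.

### 3.4 Bernstein–von Mises theorem with exact observations

Exact observations leave little room for censored records. The next result concerns the original fiducial distribution.

**Theorem 3.4.** *Let Assumption 1 hold. Suppose that $\inf_{0<t\le1}\gamma(t)>0$ and that $\rho$ has no singular continuous component. Then $\sqrt n(\widehat F-F_0)$ converges weakly, in the supremum norm on $[0,1]$, to a continuous centred Gaussian process $\mathbb W$. Moreover,*
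$$\sqrt n(F^L-\widehat F)\rightsquigarrow^\star\mathbb W,\qquad \|F^U-F^L\|=o_P(n^{-1/2}).$$

## 4 Two counterexamples

### 4.1 A fixed design

Fix $0<p<1$ and $0<\tau<c_1<c_2<1$. Every subject has one visit at a time $V$ that is uniform on $(c_1,c_2)$. Independently, with probability $p$, the subject is also monitored continuously on $[0,\tau]$. Put
$$y(v)=\frac{p}{p(1-\tau)+(1-p)(1-\tau/v)},\qquad
\sigma^{-2}=\frac p\tau+E\Big[y(V)\Big(p+\frac{1-p}{V}\Big)\Big],$$
$$b=\frac{\sigma^2}{\sqrt{c_2-c_1}}\int_{c_1}^{c_2}(1-v)\,y'(v)\,dv<0 .$$
Let $\mathbb W(t)=\sigma\zeta t/\tau+\sqrt{\tau/p}\;\mathbb B(t/\tau)$, where $\zeta$ is standard normal and $\mathbb B$ is an independent Brownian bridge.

**Theorem 4.1.** *In this design, $\sqrt n(\widehat F-F_0)$ converges weakly to $\mathbb W$ on $[0,\tau]$. Every choice of $F^\star$ with $F^L\le F^\star\le F^U$ satisfies*
$$\sqrt n(F^\star-\widehat F)\rightsquigarrow^\star\{\mathbb W(t)+bt/\tau:\ 0\le t\le\tau\}.$$
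*For $0<t<\tau$, equal-tailed fiducial intervals for $F_0(t)$ have limiting coverage (2), with $\beta=bt/[\tau\operatorname{sd}\{\mathbb W(t)\}]\ne0$. This coverage is arbitrarily close to zero for suitable $p,\tau,c_1,c_2$ and $t$.*

The conclusion covers both the interpolated and the conservative intervals of CHK.

### 4.2 Root-$n$ convergence on the whole follow-up period

In Theorem 4.1, follow-up continues beyond $\tau$. In the next design it ends at $\tau$.

Let $\tau=1/2$, $\tau_n=\tau-n^{-2}$ and $\pi_n=n^{-2/5}$. A subject is monitored on $[0,\tau_n]$ with probability $1/2-\pi_n$, and on $[0,\tau]$ with probability $\pi_n$. Otherwise the subject has a single visit, uniform on $(\tau_n,\tau)$.

**Theorem 4.2.** *In this design, $\sqrt n(\widehat F-F_0)$ converges weakly on $[0,\tau]$ to a continuous centred Gaussian process, but $\sqrt n\sup_{t\le\tau}|F^L(t)-\widehat F(t)|\to\infty$ in probability.*

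# Appendix

We use two facts from van der Vaart and Wellner (1996).

**(E1)** For every probability measure $\mu$ and $j\in\{1,2\}$, the class $\mathcal F$ is covered by $\exp(C/\epsilon)$ brackets of $L^j(\mu)$-size $\epsilon$, with $C$ universal (Theorem 2.7.5). Consequently, a bounded class of functions of $I$ is Donsker if it depends on $F$ only through $F(L)$, $F(R)$ and a bounded real parameter, in a uniformly Lipschitz way (Theorem 2.5.6).

**(E2)** A VC class with envelope $H$ satisfies $E\sup_f|\mathbb G_nf|\le C(PH^2)^{1/2}$, where $C$ depends only on the VC index (Theorem 2.14.1).

Throughout, $h=F-F_0$. Assumptions 1 and 2 are in force in Appendices B–E.

## A Lemmas A.1 and A.2 and their proofs

Consider sets $B$ that contain all exact observations and whose right endpoints are distinct and less than 1. Let $v=(v_i)_{i\in B}$ take values in $(0,1)$ and increase with $R_i$. Define $F_{B,v}(t)=\max\{v_i:R_i\le t\}$ for $t<1$, and $F_{B,v}(1)=1$.

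**Lemma A.1.** *Lebesgue measure on $\mathcal O$ induces the measure $\prod_{i\notin B}F_{B,v}(I_i)\,dv$ on the records and their values. Given these, $F^L=F_{B,v}$, and the other coordinates are independent and uniform on $(F^L(L_i),F^L(R_i))$.*

*Proof.* Ignore ties among the coordinates. A vector belongs to $\mathcal O$ exactly when $u_i>F^L(L_i)$ for censored $i$ and $u_i>F^L(T_i-)$ for exact $i$. Records satisfy these inequalities automatically, and an exact observation satisfies its inequality only if it is a record. Given $u_i=v_i$ on $B$, the record set equals $B$ exactly when $u_i<F_{B,v}(R_i)$ for all $i\notin B$. ∎

The next lemma holds for both the original and the corrected distribution.

**Lemma A.2.** *Let $q$ be bounded and measurable, with $\int q=0$. Put*
$$y_i=E^\star\{q(U_i^\star)\mid B,F^L\},\qquad X_n(q)=n^{-1/2}\sum_iy_i .$$
*If $n^{-1}\sum_iy_i^2=\sigma^2+o_P(1)$, then $X_n(q)\rightsquigarrow^\star N(0,\sigma^2)$.*

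*Proof.* Fix $s\in\mathbb R$, and let $g(u)=\int_0^uq$. For large $n$, the map $u\mapsto u+sg(u)/\sqrt n$ is an increasing bi-Lipschitz bijection of $[0,1]$. Apply it to every $v_i$.

This leaves $B$ unchanged. It multiplies $dv_i$ for a record, and $F_{B,v}(I_i)$ for a non-record, by $1+sy_i/\sqrt n$. Total mass is preserved, so
$$1=E^\star\prod_i\Big(1+\frac{sy_i}{\sqrt n}\Big)
=E^\star\exp\Big\{sX_n(q)-\frac{s^2}{2n}\sum_iy_i^2+O(n^{-1/2})\Big\}.$$
The $y_i$ are bounded. The same identity at $2s$ therefore bounds $E^\star e^{2sX_n(q)}$ by a constant. By Cauchy–Schwarz, $E^\star e^{sX_n(q)}\to e^{s^2\sigma^2/2}$ in probability. Passing to subsequences along which this holds almost surely for all rational $s$ proves the claim. ∎

## B Lemma B.1 and its proof

Define
$$x_F(I)=\frac{F(I)-|I|}{F(I)+|I|}\in[-1,1].$$
The cells of a schedule partition $(0,1]$, so $\int F(I)\,dG=1$ for every $F\in\mathcal F$. Using also $(1+x)e^{-x}\le1$, we obtain
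$$Px_F=-\tfrac12\Delta^2(F),\qquad Px_F^2\le\Delta^2(F),\qquad \int F(I)e^{-x_F(I)}\,dG\le1 .\tag{B.1}$$
Cauchy–Schwarz over the cells of $S$ gives
$$E\max_{t\in S}h(t)^2\le E\Big(\sum_{I}|h(I)|\Big)^2\le2\Delta^2(F).\tag{B.2}$$

Let $e_\eta(t)=\sup\{|h(t)|:\Delta(F)\le\eta\}$. Call $t$ *regular* if $\rho[t-\epsilon,t]>0$ and $\rho[t,t+\epsilon]>0$ for all $\epsilon>0$. Then $\rho$-almost every point is regular. If $h(t)>2\epsilon$, monotonicity gives $h>\epsilon$ on $[t,t+\epsilon]$, and negative values are treated in the same way. Hence (B.2) implies
$$e_\eta(t)\downarrow0\quad\text{as }\eta\downarrow0,\quad\text{for every regular }t.\tag{B.3}$$
Also, $e_\eta(0)=e_\eta(1)=0$.

**Lemma B.1.** *We have*
$$\sup_{F\in\mathcal F}\{\mathbb P_nx_F+\Delta^2(F)/4\}=o_P(n^{-1/2}).$$
*In particular, $\Delta^2(\widehat F)=o_P(n^{-1/2})$.*

*Proof.* Fix $\delta>0$. The derivative of $x_F(I)$ with respect to $F(I)$ lies in $[0,2/|I|]$. Thus the functions $x_F1\{|I|>\delta\}$ form a Donsker class. Separating the cases $\Delta^2>n^{-1/4}$ and $\Delta^2\le n^{-1/4}$, and using equicontinuity in the second, gives
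$$\sup_F\big[(\mathbb P_n-P)x_F1\{|I|>\delta\}-\Delta^2(F)/8\big]=o_P(n^{-1/2}).$$

Let $\eta=G\{|I|\le\delta\}$; if $\eta=0$, there are no other cells to consider. Apply (E1) to the normalized endpoint measure of these short cells. This gives $\exp(C/\epsilon)$ functions $\bar x$, bounded by 1, with the following property: each $x=x_F1\{|I|\le\delta\}$ has an upper bracket $\bar x\ge x$ satisfying $P(\bar x-x)\le4\eta\epsilon$.

Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\Pr\{(\mathbb P_n-P)\bar x>P\bar x^2/8+8s/n\}\le e^{-s}.$$
Take $s=2C/\epsilon$ and $\epsilon=(n\eta)^{-1/2}$, and use a union bound. With probability tending to one, for all $F$,
$$(\mathbb P_n-P)x_F1\{|I|\le\delta\}\le\Delta^2(F)/8+C\sqrt{\eta/n},$$
where $C$ does not depend on $\delta$. Add the two bounds, use (B.1), and let $\delta\downarrow0$.

For the last statement we use a standard convexity argument; see van de Geer (1993). Comparing $\widehat F$ with $(\widehat F+F_0)/2$ gives
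$$\mathbb P_nx_{\widehat F}\ge\mathbb P_n\log(1+x_{\widehat F})\ge0 .\qquad∎$$

## C Lemma C.1 and its proof

Writing $F=F_{B,v}$, define a random measure on pairs $(B,v)$ by
$$dZ=\prod_{i\notin B}\frac{F(I_i)}{|I_i|}\prod_{i\in B}\frac{dv_i}{|I_i|}.$$
By Lemma A.1, its mass is $\operatorname{vol}(\mathcal O)/\prod_i|I_i|$, and its normalization is the fiducial law.

**Lemma C.1.** *For every bounded measurable $\psi$,*
$$\log\int\exp\Big\{\sum_{i\in B}\psi(I_i)+\frac n8\Delta^2(F)\Big\}dZ
\le2\sqrt n\Big(A\int e^\psi d\kappa\Big)^{1/2}+o_P(\sqrt n).$$

*Proof.* Let $\rho_c$ be the nonatomic part of $\rho$. Let $G_c$ be the restriction of $G$ to cells whose right endpoint is less than 1 and is not an atom of $\rho$.

*Step 1: a first moment.* Let $\chi$ be bounded, and let $\lambda$ be a positive step function. We claim that
$$E\int\exp\Big\{\sum_{i\in B}\chi(I_i)-\sum_{i\notin B}x_F(I_i)-\sqrt n\int\lambda\,dF\Big\}dZ
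\le\exp\Big\{\sqrt n\int\frac{e^{\chi}}{\lambda(r)}\,dG_c+o(\sqrt n)\Big\}.\tag{C.1}$$

Fix $B$, its observations and $v$. By (B.1), each remaining observation contributes an expected factor of at most 1. For an observation in $B$, the factor $1/|I|$ turns $P$ into $G$.

Change variables from $v$ to the jumps of $F$ in $(0,1)$. Drop the restriction on their sum, and drop the contribution of the point 1 to $\int\lambda\,dF$. A jump at $r$ then integrates to $1/\{\sqrt n\lambda(r)\}$.

Let $\nu$ be the image of $\sqrt n\,e^\chi\lambda(r)^{-1}G$ under $r$, restricted to $(0,1)$. Since $\binom nk\le n^k/k!$, the expectation is at most
$$\sum_k\frac1{k!}\,\nu^{\otimes k}\{r_1,\dots,r_k\text{ distinct}\}=e^{\nu_c(0,1)}\prod_t(1+\nu\{t\}),$$
where $\nu_c$ is the nonatomic part of $\nu$. Dominated convergence gives $\sum_t\log(1+C\sqrt n\rho\{t\})=o(\sqrt n)$. This proves (C.1).

*Step 2: the choice of $\lambda$.* Suppose first that $\rho_c\ne0$. Take a sequence, dense in the support of $\rho_c$, of points whose one-sided neighbourhoods all have positive $\rho_c$-mass. These points are regular.

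The first $m$ points divide $(0,1]$ into half-open intervals $J$. On each, put $w_m=\{|J|/\rho_c(J)\}^{1/2}$. For $\rho_c$-almost every $t$, the interval containing $t$ shrinks to $t$. Differentiation of measures gives $w_m\to w$ almost everywhere for $\rho_c$. Since $\int w_m^2\,d\rho_c=1$, convergence also holds in $L^1(\rho_c)$.

For $s>0$, take $\lambda=s/w_m$. Then $\int\lambda\,dt=s\int w_m\,d\rho_c$. By (B.3),
$$\sup_{\Delta(F)\le\eta}\int\lambda\,dF\le\int\lambda\,dt+\epsilon(\eta),$$
where $\epsilon(\eta)\to0$ as $\eta\downarrow0$, for fixed $m$ and $s$.

*Step 3: localization.* By Lemma B.1, uniformly in $F$,
$$n\Delta^2(F)/4\le-\sum_ix_F(I_i)+o_P(\sqrt n).$$
Apply (C.1) with $\lambda=1$ and $\chi=\psi+1$, followed by Markov's inequality. The region $\Delta(F)>\eta$ then contributes at most $\exp\{-n\eta^2/8+O_P(\sqrt n)\}$ to the integral in the lemma.

On the region $\Delta(F)\le\eta$, we have
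$$|x_F|\le\xi_\eta:=\min\big[1,\{e_\eta(l)+e_\eta(r)\}/|I|\big].$$
Apply (C.1) with $\chi=\psi+\xi_\eta$ and the $\lambda$ of Step 2. The logarithm of this region's contribution, divided by $\sqrt n$, is at most
$$s\int w_m\,d\rho_c+s^{-1}\int e^{\psi+\xi_\eta}w_m(r)\,dG_c+\epsilon(\eta)+o_P(1).$$
Let $\eta\downarrow0$, using (B.3), and then let $m\to\infty$. The deterministic part tends to $sA+s^{-1}\int e^\psi d\kappa$. Optimizing over $s$ proves the lemma.

If $\rho_c=0$, use the constant $\lambda=s$ and let $s\downarrow0$. ∎

## D Lemma D.1 and its proof

**Lemma D.1.** *(a) We have $\log\int dZ\ge2A\sqrt n-o_P(\sqrt n)$.*

*(b) Under the moment condition of Theorem 3.3, $\log\int(|B|!)^{-1}dZ\ge-o_P(\sqrt n)$.*

*Proof.* Divide $(0,1]$ into $m$ half-open blocks $J_j$ of length $\ell=1/m$. Put
$$K_n=n\ell\int\min(1,\ell/|I|)\,dG .$$
Call an observation *short* if $|I_i|\le4\ell$, and *long* otherwise. The number $N_s$ of short observations has mean at most $16K_n$.

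*A likelihood bound.* Consider all $F\in\mathcal F$ with $\|h\|\le\ell$. For long observations put $d_i=h(I_i)/|I_i|$, so that $|d_i|\le1/2$. Uniformly in $F$,
$$\sum_{\rm long}d_i^2\le\sum_{\rm long}4\ell^2/|I_i|^2=O_P(K_n).\tag{D.1}$$
Since $\int h(I)\,dG=0$, the mean of $\sum_{\rm long}d_i$ has absolute value at most $2n\ell\,G\{|I|\le4\ell\}\le8K_n$.

The centred sum equals $\int h\,d(\nu_n-E\nu_n)$, where
$$\nu_n=\sum_{\rm long}\frac{\delta_{R_i}-\delta_{L_i}}{|I_i|}.$$
On each block, $h$ has supremum and variation at most $4\ell$. The centred sum is therefore at most
$$C\ell\sum_j\sup_J|(\nu_n-E\nu_n)(J)|,$$
where $J$ ranges over subintervals of $J_j$. Apply (E2) separately to left and right endpoints, and then Cauchy–Schwarz over $j$. The mean of this bound is at most
$$C\ell\Big(mn\int_{|I|>4\ell}\frac{dG}{|I|}\Big)^{1/2}\le C\sqrt{mK_n}.$$
Since $\log(1+d)\ge d-d^2$ for $|d|\le1/2$, we conclude that
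$$\inf_{\|h\|\le\ell}\sum_{\rm long}\log\frac{F(I_i)}{|I_i|}\ge-O_P\big(K_n+\sqrt{mK_n}\big).\tag{D.2}$$

*Part (a).* The integral defining $K_n$ tends to zero with $\ell$. We may thus choose $\ell\to0$ with $n\ell^2\to\infty$ so slowly that $\ell K_n\to0$. Then $m$ and $K_n$ are both $o(\sqrt n)$.

Fix $\delta>0$. Call $i$ *eligible* if $|I_i|>\delta$, $R_i<1$, and $R_i$ is not an atom of $\rho$. Eligible right endpoints are almost surely distinct. Put
$$W_j=\sum_{i\text{ eligible},\ R_i\in J_j}\frac1{|I_i|},\qquad k_j=\big\lfloor\sqrt{\ell W_j}\big\rfloor .$$
Then $\sum_jW_j=O_P(n)$ and $\sum_jk_j=O_P(\sqrt n)$. Call a block *free* if it contains no endpoint of a short observation.

In each free block, select $k_j$ eligible observations with right endpoint in that block. Give them values $v_i\in J_j$ that increase with $R_i$. On this block, let $F(t)$ be the maximum of $(j-1)\ell$ and the selected values with $R_i\le t$. On the other blocks put $F(t)=t$. Finally set $F(1)=1$. Then $F\in\mathcal F$ and $\|h\|\le\ell$.

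Put $u_i=v_i$ for selected $i$, and let every other $u_i$ range over $(F(L_i),F(R_i))$. All these vectors lie in $\mathcal O$. Each vector determines its selection. Indeed, on a free block $F=\max\{(j-1)\ell,F^L\}$, and the selected indices are those with $u_i=F(R_i)$. We may therefore add the volumes.

Short observations have $F(I_i)=|I_i|$. By (D.1) and Cauchy–Schwarz, deleting the selected terms from the sum in (D.2) changes it by $o_P(\sqrt n)$. Each weight in $W_j$ is at most $1/\delta$. Summing over selections and integrating over $v$ gives
$$\int dZ\ge e^{-o_P(\sqrt n)}\prod_{j\text{ free}}\frac{(W_j-k_j/\delta)^{k_j}}{k_j!}\,\frac{\ell^{k_j}}{k_j!}.$$
Since $\ell W_j\ge k_j^2$, Stirling's formula shows that the $j$th factor is at least $\exp(2k_j-C\sqrt{k_j})$ for large $n$. Also, $\sum_j\sqrt{k_j}\le(m\sum_jk_j)^{1/2}=o_P(\sqrt n)$.

At most $2N_s$ blocks are not free. Their contribution to $\sum_jk_j$ is at most $(2N_s\ell\sum_jW_j)^{1/2}=o_P(\sqrt n)$. Hence
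$$\log\int dZ\ge2\sum_j\sqrt{\ell W_j}-o_P(\sqrt n).$$

Let $\rho_\delta$ be the part of $\rho$ due to eligible cells. Then $EW_j=n\rho_\delta(J_j)$ and $\operatorname{var}W_j\le EW_j/\delta$. It follows that $E|\sqrt{W_j}-\sqrt{EW_j}|\le\delta^{-1/2}$, so replacing every $W_j$ by its mean costs $O_P(\sqrt m)$. By Cauchy–Schwarz on each block,
$$\sum_j\sqrt{\ell\rho_\delta(J_j)}\ge\int\sqrt{\rho_\delta'}\,dt .$$
The right side increases to $A$ as $\delta\downarrow0$. This proves (a).

*Part (b).* Take $m=\lceil\sqrt n\log^{-5/2}n\rceil$. Splitting the integral at $|I|=\sqrt\ell$ and using the moment condition gives $K_n=O(\sqrt n\log^{-5/2}n)$.

Let $F$ spread mass $1-1/n$ equally over the right ends of the blocks. Spread the remaining mass equally over the point 1 and the right endpoints of the short observations. Up to a null set, the box $\prod_i(F(L_i),F(R_i)]$ lies in $\mathcal O$. Apply (D.2) to $t\mapsto\ell\lfloor t/\ell\rfloor$. The volume of the box, divided by $\prod_i|I_i|$, is at least
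$$\exp\{-O_P(m+K_n\log n)\}.$$

Draw a uniform point from the box. Condition on which jump interval $(F(t-),F(t)]$ contains each coordinate. Coordinates in the same jump interval are then independent and identically distributed. Listed in order of $R_i$, they have at most $1+\log n$ running maxima on average.

Hence the mean of $|B|$ on the box is at most $(m+N_s)(1+\log n)$. Jensen's inequality and $\log|B|!\le|B|\log n$ give
$$\log\int\frac{dZ}{|B|!}\ge-O_P\{(m+K_n)\log^2n\}=-o_P(\sqrt n).\qquad∎$$

## E Proofs of Theorems 3.1–3.3

*Proof of Theorem 3.1.* Lemma C.1 with $\psi=0$ and Lemma D.1(a) give the volume formula. They also give
$$\log E^\star e^{n\Delta^2(F^L)/8}=o_P(\sqrt n),$$
and the rate follows from Markov's inequality.

For fixed $s\in[-1,1]$, the same lemmas and $2\sqrt{ab}\le a+b$ yield
$$n^{-1/2}\log E^\star\exp\Big\{s\sum_{i\in B}\psi(I_i)\Big\}\le\int(e^{s\psi}-1)\,d\kappa+o_P(1).$$
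The integral is $s\int\psi\,d\kappa+O(s^2)$. Chernoff's bound, with small $s$ of either sign, proves the last statement. ∎

*Proof of Theorem 3.2.* Put
$$\varphi_F(I)=\int_0^1q\{F(l)+uF(I)\}\,du .$$
Since $q$ is Lipschitz,
$$|\varphi_F(I)-\varphi(I)|\le C\max\{|h(l)|,|h(r)|\}.\tag{E.1}$$
The sum of $\varphi_F(I)F(I)=(g\circ F)(I)$ over the cells of a schedule is zero. Therefore
$$P\varphi_F=-\int\varphi_F(I)h(I)\,dG=-\{\theta(F)-\theta(F_0)\}+O\{\Delta^2(F)\},$$
by (1), (E.1) and (B.2).

The class $\{\varphi_F\}$ is Donsker, and $P(\varphi_F-\varphi)^2\le C\Delta^2(F)$. Hence every random $F$ with $\Delta^2(F)=o_P(n^{-1/2})$ satisfies
$$\sqrt n\{\theta(F)-\theta(F_0)\}=\mathbb G_n\varphi-\sqrt n\,\mathbb P_n\varphi_F+o_P(1).\tag{E.2}$$
Differentiating the log likelihood along $\widehat F+s\,g\circ\widehat F$ at $s=0$ gives $\mathbb P_n\varphi_{\widehat F}=0$. Together with Lemma B.1, this proves the expansion of $\theta(\widehat F)$.

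By Lemma A.1,
$$X_n(q)=\sqrt n\,\mathbb P_n\varphi_{F^L}+n^{-1/2}\sum_{i\in B}\big[q\{F^L(R_i)\}-\varphi_{F^L}(I_i)\big].\tag{E.3}$$
When $\Delta(F^L)\le\eta$, each summand differs from $q(R_i)-\varphi(I_i)$ by at most $C\{e_\eta(L_i)+e_\eta(R_i)\}$. Apply Theorem 3.1 to both of these functions, and let $\eta\downarrow0$ using (B.3). The last term of (E.3) is then $b_L+o_P(1)$. Now (E.2) gives
$$\sqrt n\{\theta(F^L)-\theta(\widehat F)\}=b_L-X_n(q)+o_P(1).$$

We have $|B|=O_P(\sqrt n)$, and the class $\{\varphi_F^2\}$ is Glivenko–Cantelli. Thus $n^{-1}\sum_iy_i^2\to\sigma^2$ in probability, and Lemma A.2 gives the limit for $F^L$. The reflection $t\mapsto1-t$, $u\mapsto1-u$ exchanges the two bounds and the two endpoints, and gives the limit for $F^U$.

Finally, $F_0$ and $\rho$ are mutually singular exactly when $A=0$. In that case both shifts vanish. If $A>0$, the functional defined by (1) with $q(t)=t-1/2$ has $b_L=\frac12\int|I|\,d\kappa>0$. ∎

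*Proof of Theorem 3.3.* For every $a>0$, we have $e^k/k!\le e^a(e/a)^k$. Apply Lemma C.1 with $\psi=1-\log a$, and let $a\to\infty$. With Lemma D.1(b), this shows that the corrected distribution satisfies
$$\log E^\star\exp\{|B|+n\Delta^2(F^L)/8\}=o_P(\sqrt n).$$
Thus $|B|=o_P(\sqrt n)$ and $\Delta^2(F^L)=o_P(n^{-1/2})$.

The weight depends only on $B$, so (E.3) remains valid. Its last term is now $o_P(1)$. Equation (E.2) and Lemma A.2 finish the proof. ∎

## F Proof of Theorem 3.4

Steps 3 and 4 follow the self-consistency approach of Gu and Zhang (1993) and Huang (1999). Since $\mathcal O$ is a union of order simplices, the order statistics of $U^\star$ have the law of uniform order statistics.

*Step 1: there are $o_P(\sqrt n)$ censored records.* Only $O_P(n^{1/3})$ censored observations have $|I_i|<n^{-2/3}$, so we need not count them.

For each other censored $i$, let $s_i$ be the difference between the coordinates of the last and first exact observations in $I_i$. Binomial tail bounds show that, with probability tending to one, every such interval contains at least $cn|I_i|$ exact observations. The same bounds, applied to the uniform order statistics, give $s_i\ge c|I_i|$ for all these $i$.

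Take a set $J$ of these observations, and fix all other coordinates. Placing each $u_i$, $i\in J$, anywhere between its two exact coordinates gives a point of $\mathcal O$. Thus, given the exact coordinates, the density of $(U_i^\star)_{i\in J}$ is at most $\prod_{i\in J}s_i^{-1}$.

Records increase with $R_i$. Hence, for any set $H$ of these observations determined by the data,
$$\Pr{}^\star\{|B\cap H|\ge k\mid\text{exact coordinates}\}\le\frac{(\sum_{i\in H}s_i^{-1})^k}{k!^2}.\tag{F.1}$$

Fix $\epsilon>0$. Since $\rho$ has no singular continuous part, there are $\delta>0$ and a set $\mathcal N$ of cells, with $G(\mathcal N)<\epsilon$, that have the following property. Outside $\mathcal N$, a cell has length above $\delta$, and its right endpoint lies either in a fixed finite set or in a set on which $\rho$ has density at most $1/\delta$.

For $H=\{i:I_i\in\mathcal N\}$, the law of large numbers gives $\sum_Hs_i^{-1}\le Cn\epsilon$ with probability tending to one. By (F.1), $H$ contains at most $C\sqrt{n\epsilon}$ records, with probability tending to one. The finite set contributes $O(1)$ records.

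Any remaining record must lie between the coordinates of the two exact observations adjacent to $R_i$, using 0 and 1 at the ends. Its conditional probability is at most this coordinate gap divided by $c\delta$. The coordinate gaps sum to 1. Uniformly, each gap between exact times contains $O_P(\log n)$ of the remaining right endpoints. These observations therefore contribute $O_P(\log n)$ records. Letting $\epsilon\downarrow0$ completes the step.

*Step 2: the self-consistency equation.* For a cell with $F(I)>0$, let $m_{F,t}(I)$ be $\{F(t)-F(l)\}/F(I)$ truncated to $[0,1]$. For other cells and for singletons, let it be $1\{R\le t\}$. Put
$$\Psi_n(F)(t)=F(t)-\mathbb P_nm_{F,t},\qquad \Psi(F)(t)=F(t)-Pm_{F,t}.$$
The NPMLE is self-consistent, that is, $\Psi_n(\widehat F)=0$ (Turnbull, 1976).

Let $Y_n(v)=X_n(1_{[0,v]}-v)$. This process is a conditional expectation of a uniform empirical process. By Jensen's inequality, its expected supremum and expected modulus of continuity are no larger than those of that process. Lemma A.1 and Step 1 give, uniformly in $t$,
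$$\sqrt n\,\Psi_n(F^L)=-Y_n\circ F^L+o_P(1).\tag{F.2}$$
In particular, $\|\Psi_n(F^L)\|=O_P(n^{-1/2})$.

*Step 3: consistency.* Let $F_n$ be $F^L$ or $\widehat F$. The exact observations in $\Psi_n$ give
$$F_n(t)-F_n(s)\ge c(t-s)-o_P(1),$$
uniformly in $s<t$. Apply (E1) on $\{|I|>\delta\}$ and let $\delta\downarrow0$. This yields $\|\Psi(F_n)\|=o_P(1)$.

By Helly's theorem and dominated convergence, it now suffices to show that $\Psi(F)=0$ implies $F=F_0$ for $F\in\mathcal F$. Let $f$ be the almost everywhere derivative of $F$. Fatou's lemma gives
$$f(t)\ge\gamma(t)+f(t)\int_{I\ni t}\frac{|I|}{F(I)}\,dG .$$
Dividing by $f$ and integrating,
$$\int\frac{\gamma}{f}\,dt+\int\frac{|I|^2}{F(I)}\,dG\le1 .$$
Summing over each schedule gives $\int\gamma f\,dt+\int F(I)\,dG\le1$. Add these inequalities, and use $\int\gamma\,dt+\int|I|\,dG=1$ and $x+1/x\ge2$. It follows that $f=1$ almost everywhere, so $F=F_0$. Since $F_0$ is continuous, $\|F_n-F_0\|=o_P(1)$.

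*Step 4: linearization.* Let $h_I$ be the linear interpolant of $h$ between the endpoints of $I$. For $t\in I$ with $F(I)>0$,
$$m_{F,t}(I)-m_{F_0,t}(I)=\frac{h(t)-h_I(t)}{F(I)}.$$
The left side is always at most $4\|h\|/|I|$ in absolute value. Cells with $|I|\le\delta$ therefore contribute at most $4\|h\|[G\{|I|\le\delta\}+o_P(1)]$ to its empirical mean. On the other cells, use (E1) and consistency. With $h=F_n-F_0$, we obtain
$$\Psi_n(F_n)-\Psi_n(F_0)=Mh+o_P(\|h\|+n^{-1/2}),\tag{F.3}$$
where
$$Mh(t)=\gamma(t)h(t)+\int_{I\ni t}h_I(t)\,dG .$$

We claim that $\|Mh\|\ge c\|h\|$ for càdlàg $h$ vanishing at 0 and 1. Between $s$ and $t$, the integral term changes by at most $\|h\|\mu[s,t)$, where
$$\mu=\int\Big(\delta_l+\delta_r+\frac{2\,1_I\,dt}{|I|}\Big)dG$$
is a finite measure. That term is therefore a compact operator in the supremum norm. Since $\gamma$ is bounded below, failure of the claim would give $h$ with $\|h\|=1$ and $Mh=0$.

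Such an $h$ has bounded variation, because $\gamma$ and the integral term do. The function $Mh$ is the expectation of $h$ linearly interpolated across the cells of $S$. Its Stieltjes measure is thus
$$d(Mh)=\gamma\,dh+\Big(\int_{I\ni t}\frac{h(I)}{|I|}\,dG\Big)dt .\tag{F.4}$$
Hence $h$ has a density $f\in L^1$ with $\gamma f+\int1_I\bar f_I\,dG=0$, where $\bar f_I$ is the average of $f$ on $I$.

Choose $\delta$ with $G\{|I|\le\delta\}<\inf\gamma$. The part of the last integral over $|I|\le\delta$ has operator norm at most $G\{|I|\le\delta\}$ on both $L^1$ and $L^\infty$. The rest maps $L^1$ into $L^\infty$. A Neumann series shows that $f$ is bounded. Multiplying by $f$ and integrating gives
$$\int\gamma f^2\,dt+\int|I|\bar f_I^{\,2}\,dG=0 .$$
Thus $h=0$, a contradiction. So $M$ has a closed range and a bounded inverse on it.

*Step 5: the limit.* The functions $m_{F_0,t}$ increase with $t$ and have mean $t$. Hence $-\sqrt n\,\Psi_n(F_0)$ converges weakly to a continuous centred Gaussian process $Y$.

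For a step function $q$ with $\int q=0$, Steps 1 and 3 give
$$n^{-1}\sum_iy_i^2\to E\big[E\{q(T)\mid I\}^2\big]$$
in probability. Lemma A.2, the Cramér–Wold device and the tightness in Step 2 give $Y_n\rightsquigarrow^\star Y$.

By (F.3) and the bound on $M^{-1}$, both $F^L$ and $\widehat F$ converge at rate $\sqrt n$. Equations (F.2) and (F.3) then give both weak limits, with $\mathbb W=M^{-1}Y$. This process is symmetric, and it is continuous because the jumps of $Mh$ are $\gamma$ times those of $h$.

Finally, $F^U(t)$ lies between $F^L(t)$ and the value of $F^L$ at the next exact time, or at 1 if there is none. These times are within $O_P(n^{-1}\log n)$ of $t$. Asymptotic equicontinuity gives $\|F^U-F^L\|=o_P(n^{-1/2})$. ∎

## G Proof of Theorem 4.1

First replace every exact observation by $(0,\tau]$. These grouped data satisfy Assumptions 1 and 2. Their inspection times are $\{\tau,V\}$ with probability $p$, and $\{V\}$ otherwise.

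Choose $g\in C^2[0,1]$ with
$$g(0)=g(1)=0,\qquad g(\tau)=\sigma^2,\qquad g(v)=\sigma^2(1-v)y(v)\quad(c_1\le v\le c_2).$$
In (1), the coefficient of $h(v)$, given $V=v$, is
$$p\,\frac{g(v)-g(\tau)}{v-\tau}+(1-p)\frac{g(v)}v+\frac{g(v)}{1-v}=0,\tag{G.1}$$
by the definition of $y$. By (G.1) and the definition of $\sigma$, the coefficient of $h(\tau)$ is
$$p\,E\Big\{\frac{g(\tau)}\tau-\frac{g(V)-g(\tau)}{V-\tau}\Big\}=1 .$$
Thus $\theta(F)=F(\tau)$ is smooth. Substituting $g$ for $h$ in the same linear form gives $P\varphi^2=g(\tau)=\sigma^2$.

The measure $w\,d\rho$ has density $(c_2-c_1)^{-1/2}$ on $(c_1,c_2)$. For $I=(v,1]$,
$$g'(v)-\varphi(I)=\sigma^2(1-v)y'(v).$$
Hence $b_U=b$, and (G.1) gives $b_L=b_U$. By Theorem 3.2, both fiducial bounds at $\tau$ have the limit $N(b,\sigma^2)$. They are ordered, so $F^U(\tau)-F^L(\tau)=o_P(n^{-1/2})$.

Now restore the exact times. Let $N(t)$ count those not exceeding $t$, and put $N=N(\tau)$, so that $N/n\to p\tau$. Every other observed interval contains $(0,\tau]$ or is disjoint from it. The likelihood therefore factors, and
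$$\widehat F(t)=\widehat F(\tau)N(t)/N\qquad(t\le\tau),$$
where $\widehat F(\tau)$ is the NPMLE for the grouped data.

The fiducial vector is obtained from the grouped one by sorting the $N$ corresponding coordinates. By Lemma A.1,
$$F^L(t)=F^L(\tau)\,\Xi_{N(t)} .$$
Here $\Xi_0=0$, $\Xi_N=1$, and $\Xi_1<\dots<\Xi_{N-1}$ are uniform order statistics independent of $F^L(\tau)$.

Given the grouped data, the exact times are independent and uniform on $(0,\tau)$. The limit theorems for uniform empirical and quantile processes now give the two stated limits, with $F^\star=F^L$. The largest spacing of the $\Xi_j$ is $O_P(n^{-1}\log n)$. Hence $\sup_{t\le\tau}\{F^U(t)-F^L(t)\}=o_P(n^{-1/2})$. This proves the limit for every $F^\star$, and the coverage formula follows.

Finally, take $\tau=1/2$, $c_1=\tau+p$ and $c_2=\tau+2p$, and let $p\downarrow0$. Then $\sigma^{-2}\le6$, while $y(c_1)\to2/5$ and $y(c_2)\to2/9$. Thus $|b|/\sigma\ge cp^{-1/2}\to\infty$. For fixed $p$, we have $\beta\to b/\sigma$ as $t\uparrow\tau$. This proves the last statement. ∎

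## H Proof of Theorem 4.2

With probability tending to one, no event time lies in $(\tau_n,\tau]$. We work on this event. Let $\hat p$ be the proportion of event times not exceeding $\tau$, and let $N$ be the number of exact observations.

Let $\widehat F$ put mass $\hat p/N$ at each exact time and mass $1-\hat p$ at 1. Define
$$D(t)=\sum_i\frac{1\{t\in I_i\}}{\widehat F(I_i)} .$$
Then $D=n$ at the exact times and on $(\tau,1]$, while $D<n$ elsewhere on $(0,\tau_n]$. By (E2), uniformly on $(\tau_n,\tau]$,
$$D(t)=n(1-\pi_n)+O_P(\sqrt n).$$
This is less than $n$ with probability tending to one.

Put $\Lambda(F)=\prod_iF(I_i)/\widehat F(I_i)$. Then $\log\Lambda(F)\le\int(D-n)\,dF\le0$, and $\Lambda(F)=1$ forces $F=\widehat F$ on $[0,\tau]$. So $\widehat F$ is the NPMLE there. It is a binomial proportion times a conditional empirical distribution function, which gives the Gaussian limit.

In Lemma A.1, put $a=F^L(\tau_n)$ and integrate out the $N-1$ lower exact coordinates. The other records form a subset $B'$ of the $N'\asymp n$ left-censored observations. The fiducial law of $(a,B',v)$ is proportional to
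$$\Lambda(F)\,\frac{da}{a}\prod_{i\in B'}\frac{dv_i}{v_i},\tag{H.1}$$
where $F$ spreads mass $a$ equally over the exact times and agrees with $F^L$ on $[\tau_n,1]$.

Fix $K>0$. If $\sup_{t\le\tau}|F^L-\widehat F|\le Kn^{-1/2}$, then $a$ and all $v_i$ lie within $Kn^{-1/2}$ of $\hat p$. With probability tending to one, they then exceed $1/4$. The mass of this event under (H.1) is at most
$$4\sum_k\binom nk\frac{(8Kn^{-1/2})^k}{k!}\le4\exp\big(2\sqrt{8K}\,n^{1/4}\big).$$

Next let $a$ and all $v_i$ range over $[\hat p,\hat p+\pi_n]$. Every factor of $\Lambda(F)$ is then $1+O(\pi_n)$, so
$$\log\Lambda(F)\ge\int(D-n)\,dF-Cn\pi_n^2\ge-O_P(n^{1/5}).$$
Take $k=\lfloor\sqrt{N'\pi_n}\rfloor\asymp n^{3/10}$. By Stirling's formula, with probability tending to one, the total mass of (H.1) is at least
$$e^{-O_P(n^{1/5})}\binom{N'}k\frac{\pi_n^{k+1}}{(k+1)!}\ge\exp(cn^{3/10}).$$
The ratio of the two masses tends to zero for every $K$. ∎

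## References

Borgert, J. E. and Hannig, J. (2024). A Bernstein–von Mises theorem for generalized fiducial distributions. arXiv:2401.17961.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Annals of Statistics*, 43, 2353–2383.

Cui, Y. and Hannig, J. (2019). Nonparametric generalized fiducial inference for survival functions under censoring. *Biometrika*, 106, 501–518.

Cui, Y., Hannig, J. and Edlefsen, P. (2024). Semiparametric fiducial inference for Cox models. arXiv:2404.18779.

Cui, Y., Hannig, J. and Kosorok, M. R. (2021). A unified nonparametric fiducial approach to interval-censored data. arXiv:2111.14061. Published in *Journal of the American Statistical Association*, 119 (2024), 2230–2241. Our citations refer to the arXiv version.

Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. *Annals of Statistics*, 27, 627–674.

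Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

Gu, M. G. and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Annals of Statistics*, 21, 611–624.

Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. *Statistica Sinica*, 9, 501–519.

Huang, J. and Wellner, J. A. (1995). Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1. *Statistica Neerlandica*, 49, 153–163.

Lifschitz, V. and Pittel, B. (1981). The number of increasing subsequences of the random permutation. *Journal of Combinatorial Theory, Series A*, 31, 1–20.

Loots, M. T. (2026). Linear extensions of interval orders: exact counting, a limit theorem and complexity. arXiv:2612.36748.

Nicolay (2026). Linear extensions of random interval orders. arXiv:2612.26078.

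Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Annals of Statistics*, 40, 1489–1523.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society, Series B*, 38, 290–295.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics*, 21, 14–44.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vandal, A. C. (1998). *Order Theory and Nonparametric Analysis for Interval Censored Data*. PhD thesis, University of Auckland.
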